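\documentclass[11pt,a4paper]{article}
\usepackage{enumerate,paralist}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{framed}
\usepackage{fullpage}
\usepackage{float}

\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\set}[1]{\{ #1 \}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{alg}{Algorithm}

\title{\vspace{-18mm}\Large An Exponential Lower Bound for Compact Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a lower bound on the size of compact flow networks. A compact network
stands in for a directed network with $k$ terminals, and approximates the maximum flow
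value from each terminal to each other terminal. Capacity transfer, which Mehta (2013)
applies in his push-relabel algorithm for sparse networks, can achieve a factor of $k^2$
using the terminals alone. We prove that a polynomial factor is unavoidable unless
exponentially many vertices are kept. There is a constant $c>0$ such that, for all large $k$,
some acyclic network of maximum degree $3$ with $k$ terminals cannot be approximated
within a factor of $k^c$ by any network with fewer than $2^{k^{1/8}}$ vertices. The
approximating network may have arbitrary vertices, arcs and real capacities. The same bound
follows for vertex cut sparsifiers of directed graphs.

We also show that some sparse networks can hardly be compacted at all. For all fixed
$\delta>0$ and $\kappa\geq 2$, there are bounded-degree networks with $m$ arcs and
$O(\log^7 m)$ terminals whose approximation within a factor of $\kappa$ takes
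$\Omega(m^{1-\delta})$ arcs.
\end{abstract}

\section{Introduction}\label{sec:intro}

Scaling algorithms for the maximum flow problem work in phases, and in a given phase only
a few vertices may be of interest. Orlin \cite{orlin13} used this to obtain an $O(mn)$ running
time on sparse networks with $n$ vertices and $m$ arcs. His algorithm runs a phase on a
{\it compact network}, in which paths through the remaining vertices are replaced by
{\it pseudoarcs}. Dadush, Orlin, Sidford and V\'egh \cite{dadush25} developed the method
further, using auxiliary networks with $O(m^{3/2})$ arcs across all phases. Both algorithms
keep the endpoints of the arcs whose capacities are within a polynomial factor of the current
scale $\Delta$.

Mehta \cite{mehta13} proposed a more aggressive compaction for the excess-scaling
push-relabel algorithm of Ahuja and Orlin \cite{ahuja89}. He keeps only the active vertices
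and the endpoints of arcs whose capacities are within a {\it constant} factor of $\Delta$.
Smaller arcs may still carry a large flow together, so their capacity is transferred to
pseudoarcs. His Capacity Transfer Lemma says that flow on the pseudoarcs can be routed in the
original network. This leaves the converse question. How much of the original flow does the
compact network retain, and could a better construction, perhaps with additional vertices,
retain a constant fraction of it?

Related questions have been studied for {\it mimicking networks} and {\it vertex cut
sparsifiers}, which preserve the minimum cut value for every bipartition of $k$ terminals.
Exact preservation is possible with $2^{2^k}$ vertices \cite{hagerup98} and can require
$2^{\Omega(k)}$ \cite{khan14,kraut13}. In undirected networks this cost disappears if we ask
for less. The terminals alone suffice to preserve all pairwise flow values exactly
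\cite{gomory61}, or all terminal cuts within $O(\log k/\log\log k)$ \cite{moitra09}. In
directed networks, the terminals alone suffice to preserve all terminal cuts within $O(k^2)$,
and this is tight when no other vertices are allowed \cite{devanur13}. With additional
vertices, a size polynomial in the total integer capacity at the terminals is enough
\cite{kratsch20}, and a quadratic lower bound is known in that setting \cite{he21}.

For a fixed approximation factor greater than $1$, the published size lower bounds for
terminal cuts that we know of are polynomial in $k$. For example, Chen and Tan \cite{chen24}
prove a bound of $k^{\tilde\Omega(1/\epsilon)}$ for the factor $1+\epsilon$, assuming that the
sparsifier is obtained by contraction. Chen, Tan and Yang \cite{chen26} treat larger factors
for multicommodity flow, again for contractions, and at size $k^{1+o(1)}$. Balcan and Harvey
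\cite{balcan18} rule out concise approximate descriptions of general matroid rank functions.
That is a counting bound, and counting cannot help with pairwise flow values, since there are
fewer than $k^2$ of them.

\paragraph*{Our contribution}
Say that a compact network has {\it loss} $\alpha$ if it preserves the maximum flow value
between every ordered pair of terminals within a factor of $\alpha$. For all integers
$\alpha\geq2$ and $L\geq1$, we construct an acyclic network of maximum degree $3$ with
$\alpha^{O(1)}L^7$ terminals and $\alpha^{O(L)}$ arcs, for which every compact network with
loss $\alpha$ has at least $\alpha^L$ vertices (Theorem \ref{thm:main}). In particular, for an
absolute constant $c>0$,
\begin{center}
{\it loss $k^c$ can require $2^{k^{1/8}}$ vertices} (Corollary \ref{cor:exp}).
\end{center}
We assume nothing about how the compact network is built. Since a cut sparsifier preserves
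pairwise flow values, the bound also applies to directed cut sparsifiers.

Loss $k^2$ is always possible with $k$ vertices, and loss $1$ with $2^{k^2}$ vertices (Lemma
\ref{lem:upper}). Thus both parameters of our bound are optimal for pairwise flow values, up
to the constants in the exponents of $k$. In particular, no construction of polynomial or
quasi-polynomial size improves the worst-case loss of capacity transfer by more than a
constant factor in the exponent.

\paragraph*{Our approach}
Our network has layers $0,\ldots,L$. A unit of flow has a {\it position} and carries a large
array of {\it registers}. On entering layer $i$ it chooses a {\it direction}, which changes
its position and adds an encoding of the direction to the $i$th block of registers. A source
or sink sees a position and only $O(\log\alpha)$ registers, which keeps the number of
terminals small.

Flows that never change direction meet at bottlenecks of small capacity, so a compact
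network must route many of them over common arcs. Sharing in the first and last layers
associates a value with almost every register of a typical flow path. Sharing in the other
layers lets a walk switch from one flow path to another, with a fresh random direction. The
compact network must not connect terminals that were disconnected, and we show that this
forces the last vertex of the walk to remember most of its directions. Hence there are
exponentially many last vertices.

The ingredients are classical. The use of convexity to make straight paths unique goes back
to Behrend \cite{behrend46}, and in layered directed graphs to Hesse \cite{hesse03}. To allow
one turn we use the neighborliness of the moment curve \cite{gale63}. We also use the parabola
as a Sidon set \cite{erdos41}, a random error-correcting code, and a random disperser
\cite{sipser88}.

\paragraph*{Major Results}
Theorem \ref{thm:main} rests on three facts about an arbitrary compact network for our example.
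\begin{enumerate}[(1)]
\item Flow paths that share a typical bottleneck arc have consistent register values, and
these values are binding on every sink reachable from that arc (Lemmas \ref{lem:cross} and
\ref{lem:lock}).
\item Any fixed vertex agrees with a given step of the random walk with probability at most
$1/(16\alpha^2)$, whatever the earlier steps were (Lemma \ref{lem:few}).
\item With probability at least $1/2$, the last vertex of the walk agrees with at least half
of its steps (Lemma \ref{lem:many}).
\end{enumerate}

Section \ref{sec:variant} restates the bound in terms of $m$. For fixed $\delta>0$ and any
constant loss, a bounded-degree network with $O(\log^7m)$ terminals can require
$\Omega(m^{1-\delta})$ arcs in its compact network (Theorem \ref{thm:incomp}). Moreover,
compact networks for a sequence of disjoint terminal sets can require $\Omega(m^{2-\delta})$
arcs in total, even with loss $m^{\Omega(\delta^2)}$ (Corollary \ref{cor:total}). These are
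bounds on the size of networks. They are not bounds on the time needed to find a maximum flow.

\section{Preliminaries}
\subsection{Definitions}
A {\it network} $G$ is a finite directed graph in which each arc $a$ has a positive real
capacity $c(a)$. Parallel arcs are allowed. The {\it degree} of a vertex counts both entering
and leaving arcs. One vertex {\it reaches} another if there is a directed path, possibly
empty, from the first to the second. For distinct vertices $s$ and $t$, let $\lambda_G(s,t)$
be the value of a maximum flow from $s$ to $t$. It is positive exactly when $s$ reaches $t$.
We write $[n]=\set{1,\ldots,n}$.

The only facts about flows that we need are the Max-Flow Min-Cut Theorem and flow
decomposition.

\begin{lem}[Ford and Fulkerson \cite{ford56}]\label{lem:ff}
The value $\lambda_G(s,t)$ is the least total capacity of the arcs leaving a vertex set that
contains $s$ but not $t$. If $0<\phi\leq\lambda_G(s,t)$, there are simple paths from $s$ to $t$
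with positive weights summing to $\phi$, such that the paths using any arc $a$ have total
weight at most $c(a)$.
\end{lem}

\subsection{Compact Networks and Capacity Transfer}
Let $T$ be a set of $k$ vertices of $G$, called {\it terminals}. A network $H$ whose vertex
set contains $T$ is a {\it compact network with loss $\alpha$} for $(G,T)$ if it satisfies the
following condition.

\begin{cond}[Approximation Condition]\label{cond:approx}
For all distinct $s,t\in T$,
$$\lambda_G(s,t)/\alpha\leq\lambda_H(s,t)\leq\lambda_G(s,t).$$
\end{cond}

The value $\lambda_G(s,t)$ is the least minimum cut value over the bipartitions of $T$ that
put $s$ on the source side and $t$ on the sink side. Therefore a cut sparsifier with
approximation factor $\alpha$ satisfies Condition \ref{cond:approx} after scaling.

For comparison we record two known upper bounds. The first is the averaging argument that
gives a quadratic factor (compare \cite{devanur13}), and the second is the contraction
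argument of \cite{hagerup98}.

\begin{lem}\label{lem:upper}
Every $(G,T)$ has a compact network with loss $k^2$ and vertex set $T$, obtained by
transferring capacity from paths of $G$ to pseudoarcs. It also has one with loss $1$ and at
most $2^{k^2}$ vertices.
\end{lem}
\begin{proof}
Take a maximum flow for each ordered pair of terminals and divide it by $k^2$. Together these
flows respect the capacities of $G$. Replace each nonzero one by a pseudoarc $(s,t)$ of
capacity $\lambda_G(s,t)/k^2$. This gives the first inequality of Condition \ref{cond:approx}.
The second holds because any flow on the pseudoarcs can be routed in $G$.

For the other claim, fix a minimum cut for each ordered pair of terminals, and merge vertices
that lie on the same side of all these cuts. No two terminals are merged, no flow value
decreases, and the chosen cuts keep their capacities.
\end{proof}

\section{Directions and Registers}\label{sec:tools}

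Fix integers $\alpha\geq2$ and $L\geq1$, and set
$$\epsilon=\frac1{220},\quad \beta=\frac{\alpha}{\epsilon},\quad K=16\beta\alpha^2,\quad
b=24\ceil{\log_2K},\quad r=\Big\lceil\frac{\ln(4e\beta)}{\epsilon}\Big\rceil,\quad N=\beta Lb.$$

A {\it direction} is an element of $[K]$, and a {\it word} is a sequence $\omega\in[K]^L$.
A {\it position} is an element of the group
$$\Gamma=\mathbb Z_{3LK}\times\mathbb Z_{3LK^2}\times\mathbb Z_{3LK^3}\times
\mathbb Z_{3LK^4}\times\mathbb Z_{3L^2K}.$$
Taking direction $v$ in step $i\in[L]$ adds $\gamma_i(v)=(v,v^2,v^3,v^4,iv)$ to the position.
We abbreviate
$$\gamma(\omega)=\sum_{l=1}^L\gamma_l(\omega_l)\qquad\text{and}\qquad
\gamma(v;i,i')=\sum_{i<l\leq i'}\gamma_l(v).$$
The first lemma says that a word with at most one turn is determined by its displacement. It
also excludes a displacement that would arise from moving backwards.

\begin{lem}\label{lem:words}
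Let $\omega$ be a word and let $v_1,v_2$ be directions, possibly equal.
\begin{compactenum}[\upshape(a)]
\item If $\gamma(\omega)=\gamma(v_1;0,i)+\gamma(v_2;i,L)$, where $0\leq i\leq L$, then
$\omega_l=v_1$ for $l\leq i$ and $\omega_l=v_2$ for $l>i$.
\item If $0\leq i<i'\leq L$ and $v$ is a direction other than $v_1$ and $v_2$, then
$$\gamma(\omega)+\gamma(v;i,i')\neq\gamma(v_1;0,i')+\gamma(v_2;i,L).$$
\end{compactenum}
\end{lem}
\begin{proof}
Suppose that equality holds in (a) or (b). The two sides are sums of the same number of
vectors $\gamma_l(\cdot)$, and this number is at most $2L$. Every coordinate of such a sum is
smaller than its modulus, so the equality holds over the integers. Hence any polynomial of
degree at most $4$ has the same sum over the directions on the left as over those on the
right. The polynomial $(\xi-v_1)^2(\xi-v_2)^2$ sums to zero on the right. So every direction
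on the left is $v_1$ or $v_2$.

This proves (b), and it proves (a) when $v_1=v_2$. If $v_1\neq v_2$ in (a), the first
coordinate shows that $v_1$ occurs exactly $i$ times in $\omega$. The fifth shows that the
indices of these occurrences sum to $1+\cdots+i$. They are therefore $1,\ldots,i$.
\end{proof}

The set of {\it registers} is $R=[L]\times[b]$, and its $i$th {\it block} is
$R_i=\set{i}\times[b]$. Each register holds an element of the plane $F=\mathbb F_{67}^2$. Let
$\Pi=\set{(\xi,\xi^2)\mid\xi\in\mathbb F_{67}}$ be the parabola in $F$.

\begin{lem}\label{lem:sidon}
If $d\in F$ is nonzero, at most one $\sigma\in\Pi$ satisfies $d+\sigma\in\Pi$.
\end{lem}
\begin{proof}
For $\sigma=(\xi,\xi^2)$ the requirement is $2d_1\xi=d_2-d_1^2$. This has one solution if
$d_1\neq0$, and none if $d_1=0\neq d_2$.
\end{proof}

The next two lemmas are standard applications of the probabilistic method. Their proofs are
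in Appendix \ref{app:random}.

\begin{lem}\label{lem:code}
There are elements $\sigma_\rho(v)\in\Pi$, for $\rho\in R$ and $v\in[K]$, such that for any
two distinct directions $v,v'$, each block has fewer than $b/12$ registers $\rho$ with
$\sigma_\rho(v)=\sigma_\rho(v')$.
\end{lem}

\begin{lem}\label{lem:bundles}
There are sets $B_1,\ldots,B_N\subseteq R$, each of size at most $r$, such that for every
$I\subseteq[N]$ with $|I|\geq N/\beta$, the union $\bigcup_{j\in I}B_j$ omits at most
$\epsilon|R|$ registers.
\end{lem}

We fix these objects and call the sets $B_j$ {\it bundles}.

\section{The Hard Network}\label{sec:network}
\subsection{Creating the Network}
A {\it state} is an assignment $z\in F^R$ of values to all registers. Let $\Delta=|F|^{|R|}$
be the number of states. Algorithm \ref{alg:network} describes the network.

\begin{figure}[H]
\begin{framed}
\begin{alg}\label{alg:network}
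The construction of the hard network.
\end{alg}
\begin{compactenum}[]
\item {\it Input:} Integers $\alpha\geq2$ and $L\geq1$.
\item {\it Output:} An acyclic network $G$ and a set $T$ of terminals.
\item {\bf Step 1.} For each $0\leq i\leq L$, position $h$ and state $z$, create an arc
$[i,h,z]$ of capacity $1$ with two new endpoints. Call it a {\it wire}. Every arc created in
the later steps has capacity $(\alpha+1)\Delta$.
\item {\bf Step 2.} For each $i\in[L]$, position $h$, state $z$ and direction $v$, add an arc
from the head of $[i-1,h,z]$ to the tail of $[i,h+\gamma_i(v),z']$. Here
$z'_\rho=z_\rho+\sigma_\rho(v)$ for $\rho\in R_i$, and $z'_\rho=z_\rho$ otherwise.
\item {\bf Step 3.} For each position $g$, index $j\in[N]$ and assignment $x\in F^{B_j}$,
create a {\it source} $s(g,j,x)$ and a {\it sink} $t(g,j,x)$. For each state $z$ extending $x$,
add arcs from this source to the tail of $[0,g,z]$ and from the head of $[L,g,z]$ to this sink.
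\item {\bf Step 4.} For each $0\leq i\leq L$ and position $h$, create {\it probes} $s^*(i,h)$
and $t^*(i,h)$. Add an arc from $s^*(i,h)$ to every source $s(g,j,x)$ with
$g=h-\gamma(v;0,i)$ for some $v$. Add an arc to $t^*(i,h)$ from every sink $t(g,j,x)$ with
$g=h+\gamma(v;i,L)$ for some $v$.
\item {\bf Step 5.} Let $T$ consist of all sources, sinks and probes.
\end{compactenum}
\end{framed}
\end{figure}

We say that $s(g,j,x)$ and $t(g,j,x)$ have position $g$, and that they {\it show} the value
$x_\rho$ in each register $\rho\in B_j$. They show no other registers. Note that no arc has
capacity between $\Delta/4$ and $2\Delta$. In the terminology of \cite{mehta13}, no arc is
$\Delta$-favorable or $\Delta$-large, so at scale $\Delta$ the rule used there keeps only the
active vertices.

\subsection{Flows in the Network}
The lower bound uses three properties of $G$.

\begin{lem}[Reachability Lemma]\label{lem:reach}
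Suppose that a source at position $g$ reaches a sink at position $g'$. Then
$g'=g+\gamma(\omega)$ for a word $\omega$ with the following property. If the source shows $x$
and the sink shows $y$ in a register $\rho\in R_i$, then $y=x+\sigma_\rho(\omega_i)$. In
particular, $y-x\in\Pi$.
\end{lem}
\begin{proof}
A path from a source to a sink uses one arc of Step 2 for each $i\in[L]$. Let $\omega_i$ be its
direction. The registers in $R_i$ change only on that arc.
\end{proof}

For a source $s=s(g,j,x)$ and a direction $v$, define the {\it target} of $s$ in direction $v$
to be the sink $t(g+\gamma(v;0,L),j,y)$, where $y_\rho=x_\rho+\sigma_\rho(v)$ for
$\rho\in B_j$.

\begin{lem}\label{lem:straight}
If $t$ is the target of $s=s(g,j,x)$ in some direction, then
$\lambda_G(s,t)\geq\Delta/|F|^{|B_j|}$.
\end{lem}
\begin{proof}
For each of the $\Delta/|F|^{|B_j|}$ states $z$ extending $x$, send one unit through
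$[0,g,z]$ and take the given direction in every step. All units can then enter $t$. Each step
acts bijectively on states, so no wire is used twice.
\end{proof}

\begin{lem}\label{lem:bottle}
For all $i$ and $h$, $\lambda_G(s^*(i,h),t^*(i,h))\leq\Delta$.
\end{lem}
\begin{proof}
A path between these probes goes from a source at position $h-\gamma(v_1;0,i)$ to a sink at
position $h+\gamma(v_2;i,L)$, for some $v_1,v_2$. By Lemma \ref{lem:words}(a), its first $i$
directions are $v_1$. So it uses one of the $\Delta$ wires $[i,h,z]$.
\end{proof}

\subsection{Size of the Network}
\begin{lem}\label{lem:size}
There is an absolute constant $C\geq3$ such that $G$ has at most $\alpha^CL^7$ terminals and
at most $\alpha^{CL}/3$ arcs.
\end{lem}
\begin{proof}
We have $K=O(\alpha^3)$ and $b,r=O(\log\alpha)$. Since $\alpha\geq2$, it follows that
$|\Gamma|=3^5K^{11}L^6\leq\alpha^{O(1)}L^6$, that $N|F|^r\leq\alpha^{O(1)}L$, and that
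$\Delta\leq\alpha^{O(L)}$. There are at most $2|\Gamma|(N|F|^r+L+1)$ terminals and
$2(L+1)|\Gamma|\Delta$ other vertices. The number of vertices is thus $\alpha^{O(L)}$, and the
number of arcs is at most its square.
\end{proof}

\section{Routes in the Compact Network}\label{sec:routes}

Let $H$ be any compact network with loss $\alpha$ for $(G,T)$. Multiply its capacities by
$\alpha/\Delta$, so that for all distinct terminals $s,t$,
\begin{equation}\label{eq:norm}
\lambda_G(s,t)/\Delta\leq\lambda_H(s,t)\leq\alpha\,\lambda_G(s,t)/\Delta.
\end{equation}
If one terminal reaches another in $H$, it also does so in $G$. Hence {\it Lemma
\ref{lem:reach} holds for reachability in $H$}. In this section and the next, paths,
capacities and reachability refer to $H$.

\subsection{Routes and Stations}
We begin by locating the bottlenecks of Lemma \ref{lem:bottle} inside $H$.

\begin{lem}\label{lem:cuts}
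For each $0\leq i\leq L$ and $h\in\Gamma$ there is a set $A(i,h)$ of arcs with total capacity
at most $\alpha$ that has the following property. For all directions $v_1,v_2$, it meets every
path from a source at position $h-\gamma(v_1;0,i)$ to a sink at position $h+\gamma(v_2;i,L)$.
\end{lem}
\begin{proof}
Let $S$ be the source side of a minimum cut from $s^*(i,h)$ to $t^*(i,h)$, and let $A(i,h)$
consist of the arcs leaving $S$. Its capacity is at most $\alpha$ by Lemma \ref{lem:bottle}
and \eqref{eq:norm}. Each source $s$ in the statement has
$\lambda_H(s^*(i,h),s)\geq\alpha+1$, by Step 4 and \eqref{eq:norm}. So $s\in S$. In the same
way, each sink in the statement lies outside $S$.
\end{proof}

For each source $s(g,j,x)$ and direction $v$, use Lemmas \ref{lem:ff} and \ref{lem:straight}
and \eqref{eq:norm} to fix weighted paths from the source to its target that respect the
capacities and have total weight $|F|^{-|B_j|}$. Different choices of source and direction
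are treated separately.

Now choose $g\in\Gamma$, $v\in[K]$ and $j\in[N]$ independently and uniformly. Then choose
$x\in F^{B_j}$ uniformly, and choose one of the corresponding paths $\pi$ with probability
proportional to its weight. A possible outcome $P=(g,v,j,x,\pi)$ is a {\it route}, and we refer
to this distribution as that of a {\it random route}. The route has direction $v$ and bundle
$B_j$.

For $0\leq i\leq L$, let $h=g+\gamma(v;0,i)$. By Lemma \ref{lem:cuts}, $\pi$ has an arc in
$A(i,h)$. Let $a$ be the first one. The triple $u_i(P)=(i,h,a)$ is the {\it station} of $P$ in
layer $i$, and we say that $P$ {\it passes through} it. By the head and tail of a station we
mean those of its arc. For a station $u=(i,h,a)$, let $p(u)>0$ be the probability that a random
route passes through $u$, and let $\mu(u)=c(a)/|\Gamma|$. By Lemma \ref{lem:cuts},
\begin{equation}\label{eq:mass}
\sum_{u\text{ in layer }i}\mu(u)\leq\alpha\qquad\text{for every }i.
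\end{equation}

\begin{lem}\label{lem:share}
For every station $u$, direction $v$ and index $j$, the probability that a random route passes
through $u$ and has direction $v$ and index $j$ is at most $\mu(u)/(KN)$.
\end{lem}
\begin{proof}
Let $u=(i,h,a)$. The route must start at $g=h-\gamma(v;0,i)$, and the triple $(g,v,j)$ is chosen
with probability $1/(|\Gamma|KN)$. Condition on this triple.

Suppose that paths for two assignments $x$ and $x'$ both use $a$. Then $s(g,j,x)$ reaches the
target of $s(g,j,x')$ in direction $v$. By Lemma \ref{lem:words}(a), the word in Lemma
\ref{lem:reach} is $(v,\ldots,v)$, and therefore $x=x'$. So at most one assignment uses $a$.
It is chosen with probability $|F|^{-|B_j|}$, and its path then uses $a$ with probability at
most $c(a)|F|^{|B_j|}$. The conditional probability of using $a$ is thus at most $c(a)$.
\end{proof}

Call a station $u$ {\it good} if $\mu(u)\leq\beta p(u)$, and {\it bad} otherwise. The next
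lemma shows that good stations are typical, and that each is shared among many directions and
many bundles.

\begin{lem}[Sharing Lemma]\label{lem:good}
The following statements hold.
\begin{compactenum}[\upshape(a)]
\item For each $i$, the station of a random route in layer $i$ is bad with probability at most
$\epsilon$.
\item Given that a random route passes through a particular good station, each direction has
probability at most $\beta/K$. In particular, at least two directions occur there.
\item The bundles of the routes through a good station together omit at most $\epsilon|R|$
registers.
\end{compactenum}
\end{lem}
\begin{proof}
A bad station has $p(u)<\mu(u)/\beta$, so (a) follows from \eqref{eq:mass}. At a good station,
Lemma \ref{lem:share} gives each pair $(v,j)$ conditional probability at most $\beta/(KN)$.
Summing over $j$ gives (b), as $\beta/K<1$. Summing over $v$ shows that at least $N/\beta$
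indices $j$ occur, and (c) follows from Lemma \ref{lem:bundles}.
\end{proof}

The network $H$ need not be layered or acyclic. Nevertheless, good stations occur in the
expected order.

\begin{lem}[Order Lemma]\label{lem:order}
If $i<i'$ and the stations $u_i(P)$ and $u_{i'}(P)$ are good, then the head of $u_i(P)$ reaches
the tail of $u_{i'}(P)$.
\end{lem}
\begin{proof}
Let $v$ be the direction of $P$, and write the two stations as $(i,h,a)$ and $(i',h',a')$, so
that $h'=h+\gamma(v;i,i')$. If the claim fails, then $a'$ equals or precedes $a$ on the path of
$P$. By Lemma \ref{lem:good}(b), there are a route $P_1$ through $u_{i'}(P)$ and a route $P_2$
through $u_i(P)$ whose directions $v_1$ and $v_2$ differ from $v$.

Follow $P_1$ from its source to the tail of $a'$, then $P$ to the tail of $a$, and then $P_2$
to its sink. This leads from a source at position $h'-\gamma(v_1;0,i')$ to a sink at position
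$h+\gamma(v_2;i,L)$. By Lemma \ref{lem:reach}, some word $\omega$ satisfies
$$\gamma(\omega)+\gamma(v;i,i')=\gamma(v_1;0,i')+\gamma(v_2;i,L),$$
which contradicts Lemma \ref{lem:words}(b).
\end{proof}

\subsection{Register Values of a Route}
The source and sink of a route show only one bundle. We extend this to almost all registers by
borrowing the sources and sinks of other routes.

Call a route $P$ {\it full} if $u_0(P)$ and $u_L(P)$ are good. For a full route, let $D(P)$ be
the set of registers that lie both in the bundle of some route through $u_0(P)$ and in the
bundle of some route through $u_L(P)$. Lemma \ref{lem:good}(c) gives
\begin{equation}\label{eq:domain}
|R\setminus D(P)|\leq2\epsilon|R|\qquad\text{if $P$ is full.}
\end{equation}
If $P$ is not full, put $D(P)=\emptyset$.

For each $\rho\in D(P)$, fix a route through $u_0(P)$ whose bundle contains $\rho$. Denote its
source by $s_\rho(P)$, and the value that this source shows in $\rho$ by $x_\rho(P)$. Likewise,
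fix a route through $u_L(P)$ whose bundle contains $\rho$. Denote its sink by $t_\rho(P)$, and
the value that this sink shows in $\rho$ by $y_\rho(P)$.

A station records a position, so $s_\rho(P)$ and $t_\rho(P)$ have the same positions as the
source and the sink of $P$, respectively. By Lemma \ref{lem:order}, $s_\rho(P)$ reaches the
tail of every good station of $P$, and the head of every good station of $P$ reaches
$t_\rho(P)$.

\begin{lem}[Crossing Lemma]\label{lem:cross}
Let $P$ and $P'$ be routes, possibly equal, with directions $v$ and $v'$. Let $i\in[L]$ and
$\rho\in R_i\cap D(P)\cap D(P')$.
\begin{compactenum}[\upshape(a)]
\item We have $y_\rho(P)=x_\rho(P)+\sigma_\rho(v)$.
\item If $P$ and $P'$ share a good station in layer $i-1$, then $x_\rho(P)=x_\rho(P')$.
\item If $P$ and $P'$ share a good station in layer $i$, then $y_\rho(P)=y_\rho(P')$.
\end{compactenum}
\end{lem}
\begin{proof}
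Suppose that the routes share a good station in layer $l$. Then $s_\rho(P)$ reaches
$t_\rho(P')$ through that station, and their positions differ by
$\gamma(v;0,l)+\gamma(v';l,L)$. Lemmas \ref{lem:reach} and \ref{lem:words}(a) give
$$y_\rho(P')=x_\rho(P)+\begin{cases}\sigma_\rho(v)&\text{if }i\leq l,\\
\sigma_\rho(v')&\text{if }i>l.\end{cases}$$
Taking $P'=P$ and $l=0$ proves (a). For (b), take $l=i-1$ and compare with (a) for $P'$. For
(c), take $l=i$ and compare with (a) for $P$.
\end{proof}

Lemma \ref{lem:cross} concerns paths with one turn. The next lemma constrains sinks that are
reached after any number of turns.

\begin{lem}[Locking Lemma]\label{lem:lock}
Let routes $P$ and $P'$, with directions $v$ and $v'$, share a good station $u$ in layer
$i\in[L]$. Let $\rho\in R_i\cap D(P)\cap D(P')$ satisfy $\sigma_\rho(v)\neq\sigma_\rho(v')$.
If a sink reachable from the head of $u$ shows a value $y$ in $\rho$, then $y=y_\rho(P)$.
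\end{lem}
\begin{proof}
Both $s_\rho(P)$ and $s_\rho(P')$ reach the sink. By Lemma \ref{lem:reach}, the differences
$y-x_\rho(P)$ and $y-x_\rho(P')$ lie in $\Pi$. Put $d=y-y_\rho(P)$. By Lemma
\ref{lem:cross}(a) and (c), these differences equal $d+\sigma_\rho(v)$ and
$d+\sigma_\rho(v')$. Lemma \ref{lem:sidon} now gives $d=0$.
\end{proof}

\section{Analysis of the Construction}\label{sec:analysis}
\subsection{A Random Walk in the Compact Network}
We walk through the layers and resample the route at every good station, as in a Gibbs
sampler.

\begin{figure}[H]
\begin{framed}
\begin{alg}\label{alg:walk}
The random walk used in the analysis.
\end{alg}
\begin{compactenum}[]
\item {\it Output:} Routes $P_0,\ldots,P_L$, stations $U_0,\ldots,U_L$, and a vertex $W$ of $H$.
\item {\bf Step 1.} Let $P_0$ be a random route, and put $U_0=u_0(P_0)$.
\item {\bf Step 2.} For $i=1,\ldots,L$, do the following. If $U_{i-1}$ is good, let $P_i$ be a
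fresh random route conditioned on passing through $U_{i-1}$. Otherwise let $P_i=P_{i-1}$. In
both cases put $U_i=u_i(P_i)$.
\item {\bf Step 3.} Let $W$ be the head of $U_L$.
\end{compactenum}
\end{framed}
\end{figure}

\begin{lem}\label{lem:walk}
Each $P_i$ is distributed as a random route. If $U_i$ and $U_L$ are good, then the head of
$U_i$ reaches $W$.
\end{lem}
\begin{proof}
The stations in layer $i-1$ partition the routes. Within each class, Step 2 either resamples
from the conditional distribution or does nothing. Both operations preserve the distribution.

Now let $l<l'$ be consecutive indices at which the stations $U_l$ and $U_{l'}$ are good. Then
$P_{l+1}=\cdots=P_{l'}$, and this route passes through both stations. By Lemma
\ref{lem:order}, the head of $U_l$ reaches the head of $U_{l'}$. Chaining these paths proves
the second claim.
\end{proof}

We also give register values to each vertex $w$ of $H$. If some sink reachable from $w$ shows
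the register $\rho$, fix one such sink and let $y_\rho(w)$ be the value it shows. Otherwise
$y_\rho(w)$ is undefined. These choices are made before the walk.

Say that a route $P$ {\it matches $w$ in block $i$} if there are at least $2b/3$ registers
$\rho\in R_i\cap D(P)$ for which $y_\rho(w)$ is defined and equals $y_\rho(P)$. Say that
{\it step $i$ agrees with $w$} if $U_{i-1}$ is good and $P_i$ matches $w$ in block $i$.

\begin{lem}\label{lem:few}
For every fixed vertex $w$ and every $i\in[L]$,
$$\Pr[\,\text{step $i$ agrees with $w$}\mid P_0,\ldots,P_{i-1}\,]\leq\frac{\beta}{K}
=\frac1{16\alpha^2}.$$
\end{lem}
\begin{proof}
We may assume that $U_{i-1}$ is good. Let $P$ and $P'$ be routes through $U_{i-1}$, with
directions $v$ and $v'$, that both match $w$ in block $i$. Then $y_\rho(P)=y_\rho(P')$ for at
least $b/3$ registers $\rho\in R_i\cap D(P)\cap D(P')$. By Lemma \ref{lem:cross}(a) and (b),
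each of these has $\sigma_\rho(v)=\sigma_\rho(v')$. Lemma \ref{lem:code} gives $v=v'$. Thus all
matching routes through $U_{i-1}$ have one direction, and Lemma \ref{lem:good}(b) applies.
\end{proof}

In contrast, the vertex at which the walk ends usually agrees with many steps.

\begin{lem}\label{lem:many}
With probability at least $1/2$, at least $L/2$ steps agree with $W$.
\end{lem}
\begin{proof}
Call a route $P$ {\it $i$-rich} if $|R_i\setminus D(P)|\leq b/12$. Such a route is full. Call
step $i\in[L]$ {\it successful} if
\begin{compactenum}[(1)]
\item $U_{i-1}$ and $U_i$ are good,
\item $P_i$ and $P_L$ are $i$-rich, and
\item some $i$-rich route $P'$ through $U_i$ has a direction different from that of $P_i$.
\end{compactenum}

We first show that a successful step agrees with $W$. By (2), $P_L$ is full, so $U_L$ is good.
By Lemma \ref{lem:walk}, the head of $U_i$ reaches $W$. Let $v$ and $v'$ be the directions of
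$P_i$ and $P'$. By richness and Lemma \ref{lem:code}, at least $b-3(b/12)-b/12=2b/3$ registers
$\rho\in R_i$ satisfy
$$\rho\in D(P_i)\cap D(P')\cap D(P_L)\qquad\text{and}\qquad
\sigma_\rho(v)\neq\sigma_\rho(v').$$
For each of them $y_\rho(W)$ is defined, because $W$ reaches $t_\rho(P_L)$. The sink that
defines it is reachable from the head of $U_i$, so Lemma \ref{lem:lock} gives
$y_\rho(W)=y_\rho(P_i)$. Hence step $i$ agrees with $W$.

Next we count the unsuccessful steps, using the fact that each $P_i$ is a random route. By
Lemma \ref{lem:good}(a), the expected number of steps that violate (1) is at most
$2\epsilon L$.

A random route fails to be full with probability at most $2\epsilon$. By \eqref{eq:domain}, a
full route fails to be $i$-rich for at most $2\epsilon Lb/(b/12)=24\epsilon L$ values of $i$.
So for a random route $P$,
$$\sum_{i=1}^L\Pr[P\text{ is not $i$-rich}]\leq26\epsilon L.$$
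The expected number of steps that violate (2) is therefore at most $52\epsilon L$.

If step $i$ satisfies (2) but violates (3), then all $i$-rich routes through $U_i$ have a
single direction, and $P_i$ has that direction. For any one station $u$ of this kind, a random
route passes through $u$ with that direction with probability at most $\mu(u)/K$, by Lemma
\ref{lem:share}. By \eqref{eq:mass}, the total probability is at most $\alpha/K\leq\epsilon$.

The expected number of unsuccessful steps is thus at most $55\epsilon L=L/4$. Markov's
inequality completes the proof.
\end{proof}

\subsection{Bound on the Size of the Compact Network}
We can now state the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C\geq 3$ with the following property. For all integers
$\alpha\geq2$ and $L\geq1$, there is an acyclic network with integer capacities, maximum degree
at most $3$, at most $\alpha^CL^7$ terminals and at most $\alpha^{CL}$ arcs, for which every
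compact network with loss $\alpha$ has at least $\alpha^L$ vertices and at least $\alpha^L$
arcs.
\end{thm}
\begin{proof}
Let $G$ and $H$ be as above, and fix a vertex $w$ of $H$. Whether step $i$ agrees with $w$ is
determined by $P_0,\ldots,P_i$. By Lemma \ref{lem:few}, all steps in a given set of
$\ceil{L/2}$ steps agree with $w$ with probability at most $(4\alpha)^{-L}$. There are at most
$2^L$ such sets, so
$$\Pr[\text{at least $L/2$ steps agree with $w$}]\leq(2\alpha)^{-L}.$$
The vertex $W$ is always the head of an arc. If $H$ has $M$ distinct heads of arcs, Lemma
\ref{lem:many} and a union bound give $1/2\leq M(2\alpha)^{-L}$. Hence $M\geq\alpha^L$, which
bounds both the vertices and the arcs of $H$.

Finally, apply Lemma \ref{lem:degree} of Appendix \ref{app:degree} to $G$. This reduces the
degrees to at most $3$ and triples the number of arcs. It preserves acyclicity and all flow
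values between terminals, so it does not change which networks are compact networks. The size
bounds come from Lemma \ref{lem:size}.
\end{proof}

\begin{corr}\label{cor:exp}
There is a constant $c>0$ such that, for every sufficiently large $k$, some acyclic network of
maximum degree $3$ with $k$ terminals has no compact network with loss $k^c$ and fewer than
$2^{k^{1/8}}$ vertices.
\end{corr}
\begin{proof}
Take $\alpha=\floor{k^{1/(16C)}}$, $L=\ceil{k^{1/8}}$ and $c=1/(17C)$. For large $k$ we have
$\alpha^CL^7\leq k$ and $\alpha\geq\max\set{2,k^c}$. Add isolated terminals until there are
exactly $k$.
\end{proof}

\section{A Nearly Incompressible Variant}\label{sec:variant}

Theorem \ref{thm:main} bounds the size of the compact network by a fixed power of the size of
the original. We now raise this power arbitrarily close to $1$. The idea is to compact the
network repeatedly. Since the size cannot fall below $\alpha^L$, some round makes little
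progress.

\begin{thm}\label{thm:incomp}
Let $0<\delta<1$, and let $\kappa\geq2$ and $L\geq1$ be integers. Put
$J=\ceil{(\ln C)/\delta}$ and $\alpha=(2\kappa)^J$. There is a network with integer capacities,
maximum degree at most $3$, and $m$ arcs, where $\alpha^L\leq m/3\leq\alpha^{CL}$, such that
\begin{compactenum}[\upshape(a)]
\item it has at most $\alpha^CL^7\leq\kappa^{O(1/\delta)}\log^7m$ terminals, and
\item every compact network for it with loss $\kappa$ has at least $(m/3)^{1-\delta}$ arcs.
\end{compactenum}
\end{thm}
\begin{proof}
Let $G$ be the network of Theorem \ref{thm:main}. For $0\leq i\leq J$, let $m_i$ be the least
number of arcs in a compact network for $G$ with loss $(2\kappa)^i$. Then
$$\alpha^{CL}\geq m_0\geq m_1\geq\cdots\geq m_J\geq\alpha^L.$$
The $J$ ratios $\log m_{i+1}/\log m_i$ have product at least $1/C$. One of them is therefore at
least $C^{-1/J}\geq e^{-\delta}\geq1-\delta$. Fix such an $i$, and let $G_i$ be a compact
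network with loss $(2\kappa)^i$ and $m_i$ arcs.

Let $\eta$ be the least capacity in $G_i$. Replace each capacity $c(a)$ by the integer
$\floor{c(a)/\eta}$, which lies between $c(a)/(2\eta)$ and $c(a)/\eta$. Then apply Lemma
\ref{lem:degree}. The resulting network $G'$ has $m=3m_i$ arcs and the same terminals as $G$.
Since $L\leq\log_2m$, part (a) holds.

Let $H$ be a compact network for $G'$ with loss $\kappa$. After its capacities are multiplied
by $\eta$, it is a compact network for $G_i$ with loss $2\kappa$, and hence one for $G$ with
loss $(2\kappa)^{i+1}$. So it has at least $m_{i+1}\geq m_i^{1-\delta}$ arcs.
\end{proof}

The analysis in \cite{mehta13} is organized around a total of $O(m)$ vertices in the compact
networks of all phases. Suppose that we are given terminal sets of sizes $k_1,k_2,\ldots$ with
sum $O(m)$. If loss $k_i^2$ is acceptable for the $i$th set, we may use the smaller of $G$ and
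the network of Lemma \ref{lem:upper}. The total number of arcs is then at most
$\sum_i\min\set{k_i^2,m}\leq\sum_ik_i\sqrt m=O(m^{3/2})$. With a smaller loss, the total can be
nearly quadratic.

\begin{corr}\label{cor:total}
For every fixed $0<\delta<1$ there is a constant $c_\delta=\Omega(\delta^2)$ with the following
property. There are arbitrarily large networks with $m$ arcs and maximum degree at most $4$,
each with pairwise disjoint terminal sets $T_1,\ldots,T_q$ of total size at most $m$, such that
any compact networks with loss $m^{c_\delta}$ for $T_1,\ldots,T_q$ have $\Omega(m^{2-\delta})$
arcs in total.
\end{corr}
\begin{proof}
Apply Theorem \ref{thm:incomp} with $\delta/2$ in place of $\delta$, with
$L=\ceil{4C/\delta}$, and with $\kappa$ so large that $L^7\leq\alpha^C$. Let the network have
$m'$ arcs and $k$ terminals. Then $k\leq\alpha^{2C}\leq(m')^{\delta/2}$.

Put $q=\floor{m'/k}$. Attach a path of $q$ new vertices to each terminal. Give these paths arcs
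in both directions, each with capacity equal to the sum of all the old capacities. Terminals
had degree at most $2$ by Lemma \ref{lem:degree}, so all degrees are at most $4$. The new
network has $m\leq3m'$ arcs.

Let $T_i$ consist of the $i$th new vertex of each path. Flow values within $T_i$ equal those
between the corresponding old terminals. Compact networks with loss $\kappa$ therefore have at
least $q(m'/3)^{1-\delta/2}=\Omega(m^{2-\delta})$ arcs in total. Finally,
$2\kappa=\alpha^{1/J}\geq(m/9)^{1/(CLJ)}$, so for large $\kappa$ we may take
$c_\delta=1/(2CLJ)$.
\end{proof}

\section{Conclusion}
A compact network that is to serve every pair of terminals must, in the worst case, either lose
a factor $k^{\Omega(1)}$ or have $2^{k^{\Omega(1)}}$ vertices. Thus the transfer of small
capacities in \cite{mehta13} cannot be made accurate within a constant factor by a better
choice of pseudoarcs, or by keeping polynomially many more vertices. Our results do not cover a
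network tailored to the single flow problem that arises in one phase, and they do not depend on
the running time claimed in \cite{mehta13}.

Our constant $c$ is very small, and we have not tried to optimize it. The best loss attainable
with polynomially many vertices lies between $k^c$ and $k^2$, and its exponent remains to be
determined. It would also be interesting to know whether constant loss can require
$2^{\Omega(k)}$ vertices.

\appendix

\section{Reducing the Degrees}\label{app:degree}

We use the familiar operation of splitting vertices, a version of which appears in
\cite[Appendix A]{mehta13}.

\begin{lem}\label{lem:degree}
Every network $G$ with $m$ arcs has an extension of its vertex set to a network $G'$ with $3m$
arcs and maximum degree at most $3$, such that $\lambda_{G'}(s,t)=\lambda_G(s,t)$ for all
distinct vertices $s,t$ of $G$. The vertices of $G$ have degree at most $2$ in $G'$. If $G$ is
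acyclic, or has integer capacities, then so does $G'$.
\end{lem}
\begin{proof}
Replace each vertex $w$ by a directed path. The path begins with one new vertex for each arc
entering $w$, continues with $w$ itself, and ends with one new vertex for each arc leaving $w$.
Attach each old arc to its own new vertices. Give each of the $2m$ path arcs a capacity equal
to the sum of all the old capacities. The claims about degrees, cycles and integrality are
immediate.

Contracting the paths turns a flow in $G'$ into a flow of the same value in $G$. Conversely,
take a maximum flow in $G$ that is a weighted sum of simple paths. Each of these paths extends
to a simple path in $G'$. Their total weight is at most the sum of the old capacities, so no
new arc is overloaded.
\end{proof}

\section{Choosing the Code and the Bundles}\label{app:random}

Both proofs use the estimate $\binom{n}{l}\leq(en/l)^l$.

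\begin{proof}[Proof of Lemma \ref{lem:code}]
For each direction, choose a string in $\Pi^b$ independently and uniformly. Since $|\Pi|=67$
and $12e/67<1/2$, two given strings agree in at least $b/12$ places with probability at most
$$\binom{b}{b/12}67^{-b/12}\leq\Big(\frac{12e}{67}\Big)^{b/12}\leq2^{-b/12}\leq K^{-2}.$$
There are fewer than $K^2$ pairs, so some choice has no such pair. For $\rho=(i,l)$, let
$\sigma_\rho(v)$ be the $l$th symbol of the string for $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bundles}]
Form each bundle independently from $r$ independent uniform samples of $R$. Fix $Y\subseteq R$
with $|Y|>\epsilon|R|$. A bundle avoids $Y$ with probability at most
$e^{-\epsilon r}\leq1/(4e\beta)$. Since $N/\beta=|R|$, the probability that at least $N/\beta$
bundles avoid $Y$ is at most
$$\binom{N}{|R|}(4e\beta)^{-|R|}\leq(e\beta)^{|R|}(4e\beta)^{-|R|}=4^{-|R|}.$$
There are at most $2^{|R|}$ choices of $Y$. So for some choice of bundles, no such $Y$ is
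avoided by $N/\beta$ of them, which is the required property.
\end{proof}

\end{document}
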